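\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}[1]{\textnormal{\textsc{#1}}}

\begin{document}
\title{A Gain Threshold for Verifying Ramp Control\\ on Highways with Markovian Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known stability tests for ramp metering under random capacity are, in general, only sufficient. We show that how far they can be sharpened depends on the feedback gain. We use the model of Tang, Jin, Kurzhanskiy and Amin, with $K$ cells, local affine meters and no intermediate off-ramps. All data, including a bound on the hitting time of a reference mode, are written in unary. Suppose that one meter has gain $g$ times the congestion wave speed, for any fixed rational $g\in(1,2]$. Then it is PSPACE-hard to distinguish stable queues from linearly growing ones, even if capacities vary by at most a fraction $1/K$. If capacities may drop to zero, mainline throughput is PSPACE-hard to approximate within any fixed power of $K$. So, unless PSPACE equals the polynomial hierarchy, no polynomial-size Lyapunov certificates are tight, even when a non-convex quadratic solver checks them. The gain threshold is exact: if no gain exceeds the wave speed, the growth rate of the queues can be estimated to inverse-polynomial accuracy in randomized polynomial time. The hard highways are synthetic, and the lower bound concerns verifying a given policy rather than designing one.
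\end{abstract}

\section{Introduction}

\subsection{Motivation}
An operator who installs ramp meters wants to know that the queues will stay bounded when capacity fluctuates. Tang, Jin, Kurzhanskiy and Amin \cite{tang} study this question for a cell-transmission model \cite{daganzo} whose capacities follow a Markov chain, the SS-CTM. Their meters have the form $\mu_k=u_k-\kappa_kn_k$, where $n_k$ is the density next to ramp $k$ and $\kappa_k$ is the gain. Theorems~1--3 of \cite{tang} give sufficient conditions for stability, with no upper limit on the gains. Outside a decoupled special case, they do not settle the stability of a policy that fails the test.

One might hope to close this gap with a richer Lyapunov function or a smaller invariant set. The road is a line, each meter reads one detector, and the dynamics are piecewise linear. We show that the hope fails once a single gain exceeds the congestion wave speed. Such a meter overreacts to congestion, and the overreaction lets the ramp queues carry out any polynomial-space computation.

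\subsection{Related work}
Jin and Amin \cite{jin} gave a necessary condition and a sufficient condition for the SS-CTM with fixed inflows, and observed a gap between them. Tang and Jin \cite{tangjin} treated networks under monotone control laws, with a sufficient condition that becomes necessary in special cases such as infinite storage. The authors of \cite{tang} point to the NP-hardness of bi-level programs as an obstacle to their coordinated design. That remark concerns their formulation. We know of no earlier complexity lower bound for the stability of a given policy in this model.

The closest hardness results concern other queueing systems. Stability is undecidable for constrained random walks \cite{gamarnik}, for deterministic multiclass priority networks \cite{gk}, and for Skorokhod problems with a given initial state \cite{gk2}. Optimal control of closed queueing networks is EXP-complete \cite{pt}. These reductions use general transition rules, routes or reflection matrices. Here there is one class of traffic on a line, all switching times are random, and the answer must hold for every initial condition.

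We borrow several tools. The $\ell_1$ contraction principle for monotone flow networks is taken from \cite{cls,lcrs}; we adapt it to queues that can empty. Comparison with an initially empty system goes back to Loynes \cite{loynes}. Restoring noisy bits after each gate follows von Neumann \cite{vn}, and computing in place with implication and erasure follows the memristor logic of \cite{borghetti}. We also use Erlang's method of stages and a Foster--Lyapunov argument \cite{meyn}.

\subsection{Our contributions}
We ask two questions about highways without intermediate off-ramps, with data written in unary:
\begin{enumerate}
\item[(i)] Can the conditions of \cite{tang} be replaced by a tractable test that is exact, or exact up to a factor in throughput?
\item[(ii)] For which gains can stability be told apart efficiently from linear growth?
\end{enumerate}

For (i), Theorem~\ref{hard} proves PSPACE-hardness when one gain is $g$ times the wave speed, for any fixed rational $g\in(1,2]$, and the other gains equal the wave speed. The hardness does not come from large numbers, from slowly returning modes, or from demands exponentially close to the stability boundary. Corollary~\ref{cert} deduces that polynomial-size certificates lose more than any fixed power of $K$ in throughput, unless PSPACE equals the polynomial hierarchy PH. Hardness for NP would not give this conclusion, because the method of \cite{tang} already calls a solver for non-convex quadratic programs.

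For (ii), Theorem~\ref{easy} shows that the problem is solvable in randomized polynomial time when no gain exceeds the wave speed. The complexity therefore changes exactly at that speed.

These are worst-case results. The hard highways have short cells, many modes and strongly correlated capacities.

Section~\ref{model} sets out the model. Sections~\ref{high} and \ref{low} treat high and low gains, and Section~\ref{end} concludes. Proofs are in the appendices.

\section{Modeling and formulation}\label{model}

\subsection{Stochastic traffic model}
The highway has $K$ cells and $K$ buffers. Buffer~1 holds upstream mainline traffic, and the others are on-ramps. Cell $k$ has length $l_k$, free-flow speed $v_k$, wave speed $w_k$ and density $n_k\in[0,n_k^{\rm jam}]$. Buffer $k$ has queue $q_k\ge0$, capacity $U_k$ and demand $\alpha_k\le U_k$. The mode is an irreducible finite continuous-time Markov chain, and mode $s$ gives cell $k$ the capacity $F_{k,s}$. Different modes may have the same capacities.

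The receiving flow of cell $k$ is $y_k=w_k(n_k^{\rm jam}-n_k)$. The buffers are offered the rates
\[
c_1=\min\{U_1,y_1\},\qquad c_k=\min\{U_k,y_k,\mu_k^+\},\quad \mu_k=u_k-\kappa_kn_k\quad(k\ge2),
\]
where $\kappa_k\ge0$ and a negative meter value closes the ramp. The flows and dynamics are
\begin{align}
r_k&=c_k\ \text{ if }q_k>0,\qquad r_k=\min\{\alpha_k,c_k\}\ \text{ if }q_k=0,\label{r}\\
f_k&=\min\{v_kn_k,\ F_{k,s},\ y_{k+1}-r_{k+1}\},\label{f}\\
\dot q_k&=\alpha_k-r_k,\qquad l_k\dot n_k=f_{k-1}+r_k-f_k.\label{dyn}
\end{align}
Here $f_0=0$, and the last term of \eqref{f} is absent for $k=K$. Trajectories are absolutely continuous and satisfy \eqref{dyn} almost everywhere.

This is the model of \cite{tang} with mainline ratios $\beta_k=1$ for $k<K$. General ratios $\beta_k>0$ reduce to this case on multiplying all counts and flows at cell $k$ and buffer $k$ by $\prod_{j=k}^{K-1}\beta_j$. Speeds and gains are unchanged, and the input size is then measured after rescaling.

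Write $x=(q_k,l_kn_k)_{k\le K}$ for the vector of vehicle counts and $\|\cdot\|$ for the $\ell_1$ norm. \emph{Junction} $k$ is the pair of flows $f_{k-1},r_k$. For $k\ge2$, call it \emph{monotone} in mode $s$ if $\min\{F_{k-1,s},y_k-r_k\}$ is non-increasing in $n_k$ for each $q_k$. Junction~1 always counts as monotone. If $\kappa_k\le w_k$, junction $k$ is monotone in every mode.

\begin{lmm}\label{contract}
Let $x,x'$ be trajectories with the same mode signal. Each monotone junction, and the exit flow $f_K$, makes a non-positive contribution to the time derivatives of $\|(x-x')^+\|$ and $\|x-x'\|$. If all junctions are monotone, both quantities are non-increasing.
\end{lmm}

\subsection{Problem formulation}
Let $Q(t)$ be the random queue vector. As in \cite{tang}, the highway is \emph{stable} if there is $Z<\infty$ such that, for every initial condition,
\begin{equation}\label{stable}
\limsup_{t\to\infty}\frac1t\int_0^t\E\|Q(t')\|\,\mathrm dt'\le Z .
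\end{equation}
The \emph{growth rate} from a given initial condition is $\Gamma=\liminf_{t\to\infty}\E\|Q(t)\|/t$. Stability implies $\Gamma=0$. With all other data fixed, the \emph{mainline throughput} $\alpha^*$ is the supremum of the stable demands $\alpha_1$, or $0$ if there are none. Let $\tau$ be the largest expected time to reach mode~1 from any mode.

For fixed $g\ge1$, consider the following promise problem.
\begin{quote}
$(\mathrm S_g)$ The input is a highway with $\kappa_k\le gw_k$ for all $k\ge2$, an upper bound on $\tau$, and $\epsilon>0$. Every number is a fraction with numerator and denominator in unary. Either the highway is stable, or $\Gamma\ge\epsilon$ from every initial condition. Decide which.
\end{quote}
Unary input makes a lower bound stronger, since it rules out exponentially separated parameters.

We reduce from \op{Orbit}. An instance is a Boolean circuit $\Phi:\{0,1\}^d\to\{0,1\}^d$. The last bit is the \emph{flag}, and once it equals $1$ in the sequence $0,\Phi(0),\Phi^2(0),\dots$ it remains $1$. The question is whether it ever equals $1$. This problem is PSPACE-hard: let $\Phi$ be the one-step map of a polynomial-space machine, with the initial configuration coded as $0$ and the flag marking acceptance. In a yes-instance, $\Phi^i(0)$ has flag $1$ for all $i\ge2^d$.

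\section{Gains above the wave speed}\label{high}

\subsection{Main result}
\begin{thm}\label{hard}
Fix a rational $g\in(1,2]$. There is a polynomial-time algorithm whose input is an instance $\Phi$ of \op{Orbit} and integers $P\ge0$, $\Omega\ge1$ in unary. It outputs, in unary, a metered highway with $\alpha_1$ left free, a bound on $\tau$, and a number $\delta^*\in(0,1)$, with the following properties.
\begin{enumerate}
\item[(a)] The cells have equal lengths, speeds and jam densities. The gains are $\kappa_3=gw_3$ and $\kappa_k=w_k$ for $k\ne3$. The number $K$ depends only on $\Phi$, and all cell capacities lie in $[P,P+2K]$.
\item[(b)] For a yes-instance, the highway is stable for every $\alpha_1\in[P,P+\delta^*]$.
\item[(c)] For a no-instance, $\Gamma\ge(\alpha_1-P)/4$ for every $\alpha_1\in[P+\delta^*/\Omega,\,P+1]$ and every initial condition.
\end{enumerate}
In particular, taking $P=2K^2$, $\Omega=1$ and $\alpha_1=P+\delta^*$, problem $(\mathrm S_g)$ is PSPACE-hard even when no capacity falls below $1-1/K$ times its maximum.
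\end{thm}

The proof is in Appendix~A. Ramp queues act as registers, and the mode chain acts as a clock that runs a fixed program. In free flow, a bottleneck transfers the contents of a register downstream. In congestion, the contents travel upstream to ramp~3, which produces an amplified copy and an inverted copy. Amplification removes timing noise, and inversion gives negation. The program iterates $\Phi$ and gives the mainline extra service when the flag is set. A rare branch of the chain restarts the computation, which removes the effect of the initial condition and of rare timing failures.

We now apply this to stability tests. A \emph{certificate system} accepts or rejects triples consisting of a highway, a demand $\alpha_1$ and a string. We require that accepted demands be stable, that the demand and the string have polynomial length, and that acceptance be decidable in PH. For example, the string may describe a Lyapunov function and an invariant set, checked with polynomially many non-convex quadratic programs. The decision version of such programs is in NP \cite{vavasis}.

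\begin{cor}\label{cert}
Fix a rational $g\in(1,2]$ and an integer $c\ge0$. Consider highways written in unary, with $\kappa_k\le gw_k$ and with zero capacities allowed.
\begin{enumerate}
\item[(a)] Computing a number in $[\alpha^*/K^c,\alpha^*]$ is PSPACE-hard.
\item[(b)] If a certificate system accepts some demand $\alpha_1\ge\alpha^*/K^c$ for every such highway with $\alpha^*>0$, then $\mathrm{PSPACE}=\mathrm{PH}$.
\end{enumerate}
\end{cor}

\subsection{Numerical example}
The basic effect appears at ordinary traffic values. Take a congested cell with $w=25$ km/hr and $n^{\rm jam}=300$ veh/km, and a backlogged ramp with $\mu=5400-30n$. When the cell discharges 3500 veh/hr, its density is 160 veh/km. The ramp then supplies 600 veh/hr and the mainline 2900. If the discharge falls to 3400, the density rises to 164, the ramp supplies 480, and the mainline supplies 2920. A loss of 100 downstream has become a loss of 120 at the ramp and a \emph{gain} of 20 upstream. These are the amplified and inverted copies.

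\section{Gains up to the wave speed}\label{low}

\subsection{Main result}
Let $F_k^{\max}=\max_sF_{k,s}$. Put $L=\sum_k(\alpha_k+2U_k+2F_k^{\max})$, which bounds $\|\dot x\|$, and let $\nu=\sum_kl_kn_k^{\rm jam}$ be the total storage.

\begin{thm}\label{easy}
Suppose that $\kappa_k\le w_k$ for all $k\ge2$. Then $\E\|Q(t)\|/t$ converges to a limit $\Gamma$ that does not depend on the initial condition. If the highway starts empty and the mode is stationary, then for $t\ge1$
\begin{equation}\label{horizon}
-\frac{\nu}{t}\le\frac{\E\|Q(t)\|}{t}-\Gamma\le\frac{8KL(1+\tau)^{2/3}}{t^{1/3}} .
\end{equation}
Given the unary input of $(\mathrm S_1)$, one can estimate $\Gamma$ within $\epsilon/3$, with probability at least $2/3$, in polynomial time. Hence $(\mathrm S_1)$ is solvable in randomized polynomial time.
\end{thm}

The proof is in Appendix~B. The theorem separates stability from growth at rate $\epsilon$. It does not decide stability when $\Gamma=0$.

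\subsection{Numerical example}
The two-cell example of \cite{tang} has $w_2=25$ km/hr and $n_2^{\rm jam}=300$ veh/km, and the design selected there is $\mu_2=4750-25n_2$. While this meter is active, it leaves $y_2-\mu_2=2750$ veh/hr to the mainline, whatever the density. That design therefore sits exactly at the threshold, and Theorem~\ref{easy} covers it. The same example also examines gains up to 50 km/hr. The ratios $\kappa_2/w_2\in(1,2]$ in that range are those for which Theorem~\ref{hard} constructs long highways that are hard to verify.

\section{Concluding remarks}\label{end}
Over the full class of affine meters, the sufficient conditions of \cite{tang} cannot be made tight by polynomial-size certificates, unless $\mathrm{PSPACE}=\mathrm{PH}$. The obstruction is a single meter whose gain slightly exceeds the wave speed. Imposing $\kappa_k\le w_k$ during design removes it, in the sense of Theorem~\ref{easy}.

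We have not proved an upper bound for $(\mathrm S_g)$ with $g>1$. We also do not know whether hardness persists with a fixed number of modes, or with cells whose capacities fluctuate independently.

\section*{Appendices}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Theorem~\ref{hard}}

\paragraph{The highway.}
Put $\gamma=g-1\in(0,1]$. Build a NAND circuit whose output gates compute the complements of the bits of $\Phi(\xi)$. We call the queues $q_2,\dots,q_K$ \emph{registers}. Registers 2 and 3 are scratch space. There are also $d$ \emph{state registers} and one register for each gate, so $K\ge4$.

Let $C=P+2K$. Every cell has $v=4$, $w=1$, $n^{\rm jam}=3C$ and length $l$, to be chosen below. Set
\[
\alpha_1=P+\delta\quad(0\le\delta\le1),\qquad\alpha_k=1\quad(k\ge2),\qquad U_1=U_2=C,\qquad U_k=2\quad(k\ge3).
\]
With $y_k=3C-n_k$, the meters are
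\begin{equation}\label{meters}
\mu_k=y_k-P-2(k-2)\quad(k\ne3),\qquad\mu_3=2+g(y_3-P-5).
\end{equation}

\paragraph{Phases.}
A \emph{phase} applies one capacity vector $F_k=P+\varphi_k$ from Table~\ref{phases}. It is \emph{accurate} if its duration lies in $[1-l,1+l]$. The \emph{source} is register 2 for \op{Exit}, a register $i\in\{2,3\}$ for $\op{Push}_j$, and a register $j\ge4$ for \op{Pull}. Let $z$ be the smaller of $1$ and the initial value of the source.

\begin{table}[ht]
\centering\small
\caption{Phases and their ideal effects on the registers.}\label{phases}
\begin{tabular}{lll}
\toprule
Phase & $(\varphi_1,\dots,\varphi_K)$ & Ideal effect\\
\midrule
$\op{Fill}(a)$, $0\le a_k\le1$ & $\varphi_k=\sum_{i=2}^k(1-a_i)$, $\varphi_1=0$ & $q_k\to q_k+a_k$\\
\op{Drain} & $(0,2,2K,\dots,2K)$ & $q_k\to(q_k-1)^+$\\
\op{Exit} & $(1,2,2K,\dots,2K)$ & $q_k\to(q_k-1)^+$\\
$\op{Push}_j$, $j\ge4$ & as \op{Drain}, but $\varphi_j=2j-3$ & $q_i\to q_i-z$, $q_j\to q_j-1+z$,\\
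&& all others lose $1$\\
\op{Pull} & $(0,4,2K,\dots,2K,2K-2)$ & $q_j\to q_j-z$, $q_3\to q_3-1+gz$,\\
&& $q_2\to q_2-1-g+\gamma(1-z)$,\\
&& all others lose $1$\\
\bottomrule
\end{tabular}
\end{table}

The ideal effect on the mainline queue is $q_1\to q_1+\delta$, except in \op{Exit}, where it is
\begin{equation}\label{exit}
q_1\to\big(q_1+\delta-(1-z)\big)^+ .
\end{equation}

\begin{lmm}\label{phase}
Let $l\le1/C$ and $\epsilon_0=8KC^2l$. Start an accurate phase from any state. For \op{Push} and \op{Pull}, assume that every register except the source starts at $2C$ or more. Then every queue ends within $\epsilon_0$ of its ideal value.
\end{lmm}

\paragraph{Instructions.}
Let $H=2C+1$. Let $e_i$ be the unit vectors and $\one$ the all-ones vector, indexed by the registers. The following sequences of at most $4H$ phases are \emph{instructions}. Their ideal effects follow from Table~\ref{phases}, and registers not mentioned are unchanged.
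\begin{itemize}
\item \op{Toss} is $\op{Fill}(0)$ and has no effect.
\item $\op{Add}(a)$, for $-1\le a_k\le1$, is $\op{Fill}((\one+a)/2)$ twice, then \op{Drain}. It maps $q$ to $(q+a)^+$.
\item $\op{Move}(i,j)$, for $i\in\{2,3\}$ and $j\ge4$, is $H$ copies of $\op{Fill}(\one-e_i)$, then $\op{Push}_j$, then $H-1$ copies of $\op{Add}(e_i-\one)$. It transfers $z=\min\{q_i,1\}$ from register $i$ to register $j$.
\item $\op{Load}(j)$, for $j\ge4$, is $H$ copies of $\op{Fill}(\one-e_j)$, then \op{Pull}, then $H-1$ copies of $\op{Add}(e_j-\one+\frac{g}{H-1}e_2)$. It removes $z=\min\{q_j,1\}$ from $q_j$, adds $gz$ to $q_3$, and adds $\gamma(1-z)$ to $q_2$.
\item \op{Out} is $\op{Fill}(\one-e_2)$, then \op{Exit}. It maps $q_2$ to $(q_2-1)^+$.
\end{itemize}

\paragraph{The program.}
Fix an integer $\rho\ge1$ with $g^\rho\gamma\ge2$. Let $\op{Clear}(i)$ be three copies of $\op{Add}(-e_i)$. For distinct $i,j\ge4$, and with $j^*$ the state register of the flag, define
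\begin{align*}
\op{Read}(j)&:\ \op{Clear}(2),\ \op{Clear}(3),\ \op{Load}(j),\ \op{Clear}(j),\ \op{Add}(-\tfrac\gamma2e_3),\ \op{Move}(3,j);\\
\op{Imply}(j,i)&:\ \op{Read}(j),\ \op{Move}(2,i),\ \op{Add}(\tfrac{1-\gamma}2e_i),\ \text{then $\rho$ copies of }\op{Read}(i);\\
\op{Report}&:\ \op{Read}(j^*),\ \op{Read}(j^*),\ \op{Add}((1-\gamma)e_2),\ \op{Out}.
\end{align*}
Let $R$, which depends only on $g$, bound the number of instructions in \op{Imply} and in \op{Report}. To \emph{wipe} a set $A$ of registers is to run $B$ copies of $\op{Add}(-\sum_{i\in A}e_i)$. A \emph{cycle} consists of these steps.
\begin{enumerate}
\item Run \op{Toss}. In a \emph{reset} cycle, then wipe all registers. A \emph{plain} cycle omits this wipe.
\item For each gate $i$ in topological order, with inputs $j,j'$, run $\op{Imply}(j,i)$ and $\op{Imply}(j',i)$.
\item Wipe the state registers.
\item For each state register $i$, run $\op{Imply}(j,i)$, where $j$ is the corresponding output gate.
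\item Run \op{Report}, then wipe all registers other than the state registers.
\end{enumerate}
Let $G$ be the number of instructions outside the wipes, and set $B=2G+2$. A cycle has at most $I=G+3B$ instructions and at most $T=4HI$ phases. Put
\[
\eta=12H\epsilon_0,\qquad\zeta=3^RI\eta,\qquad\delta^*=\frac{\gamma}{8T}.
\]
The number $\zeta$ is $l$ times a polynomially bounded factor. Choose $1/l$ to be a polynomially bounded integer such that
\begin{equation}\label{zeta}
16\zeta\le\delta^*/\Omega .
\end{equation}
This implies $l\le1/C$ and $T\epsilon_0\le\zeta\le\gamma/16$.

The registers \emph{encode} $\xi\in\{0,1\}^d$ if each state register is within $\zeta$ of its bit and all other registers are at most $\zeta$. Define $h=(\max_{k\ge2}q_k-B+1)^+$.

\begin{lmm}\label{cycle}
Consider a cycle whose phases are all accurate.
\begin{enumerate}
\item[(a)] From any state, it takes $h$ to at most $(h-1)^+$.
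\item[(b)] Suppose that the cycle is plain and the registers encode $\xi$, or that it is a reset cycle, $h\le1$, and $\xi=0$. Then the registers end by encoding $\Phi(\xi)$. Moreover, the number $1-z$ in \eqref{exit} is within $\zeta$ of $\gamma$ times the flag of $\Phi(\xi)$.
\end{enumerate}
\end{lmm}

\paragraph{The mode chain.}
Represent each phase by $M>d+2$ consecutive modes, each left at total rate $M$. Phase durations are then independent Erlang variables of mean $1$. By Chernoff's bound, a phase is inaccurate with probability at most $2e^{-Ml^2/4}$.

The \op{Toss} phase has a reset track and a plain track, and mode~1 is the start of the reset track. Each of the first $d+2$ transitions along the reset track moves to the next stage of the plain track with probability $1/2$. The final track determines the type of the cycle. At the end of the cycle the chain returns to mode~1. Thus the chain is irreducible, $\tau\le T$, and cycles are resets independently with probability $2^{-d-2}$.

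An \emph{epoch} is a reset cycle together with the plain cycles that follow it. Let $Y$ be its number of cycles and $D$ its duration. The variable $Y$ is geometric with mean $2^{d+2}$, and $\E D\le T2^{d+2}$. Epochs are i.i.d., and each is independent of the traffic state at its start. The delay before the first epoch has finite moments.

Call an epoch accurate if all its phases are, and let $b=\E[(D+Y)1_{\{\text{inaccurate}\}}]$. An epoch is inaccurate with probability at most $2^{d+3}Te^{-Ml^2/4}$, and $\E(D+Y)^2\le12T^24^{d+2}$. By Cauchy--Schwarz, a polynomially bounded $M$ gives
\begin{equation}\label{b}
b\le\frac{\zeta}{6C^2T\,2^{d+2}} .
\end{equation}
All data now have polynomial unary size, and part (a) of the theorem holds.

Call an epoch \emph{good} if it is accurate and starts with $h\le1$. By Lemma~\ref{cycle}, the $i$th cycle of a good epoch reports the flag of $\Phi^i(0)$. We use three further facts. An epoch is inaccurate with probability at most $b$. Every queue changes at rate at most $C$. The probability that more than $2t$ epochs start before time $t$ is exponentially small in $t$.

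\paragraph{Yes-instances.}
Let $\delta\le\delta^*$, and use primes for final values. An accurate cycle raises $q_1$ by at most $T(\delta+\epsilon_0)\le\gamma/4$. A cycle of a good epoch that reports flag $1$ satisfies $q_1'\le\max\{q_1-\gamma/2,\gamma/4\}$, by \eqref{exit}. All but at most $2^d$ cycles of a good epoch report flag $1$. Hence, over a good epoch,
\[
q_1'\le\max\{q_1+\gamma(2^d-Y/2),\ \gamma Y\},\qquad h'\le h .
\]
Over an accurate epoch that starts with $h>1$, we have $q_1'\le q_1+Y$ and $h'\le h-1$.

Let $V=q_1+\Lambda h$ with $\Lambda=2^{d+4}$. Always $|V'-V|\le2C\Lambda D$, and \eqref{b} gives $(2C+1)\Lambda b\le\gamma/2$. Condition on the state at the start of the epoch. If $h>1$, then
\[
\E[V'-V]\le2^{d+2}-\Lambda(1-b)+2C\Lambda b<0 .
\]
If $h\le1$, then
\[
\E[V'-V]\le\E\big[\max\{\gamma(2^d-Y/2),\gamma Y-q_1\}1_{\{\text{accurate}\}}\big]+2C\Lambda b .
\]
By dominated convergence, the right side has a limit of at most $-\gamma2^d+b+2C\Lambda b<0$ as $q_1\to\infty$.

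So $V$ has uniformly negative drift above some level, and its increments have bounded second moments. There are therefore constants $a_1,a_2>0$ with $\E[V'^2-V^2]\le a_2-a_1V$ in every state. Let $V_i$ be the value at the start of epoch $i$. Summing gives
\[
\limsup_{m\to\infty}\frac1m\sum_{i\le m}\E V_i\le a_2/a_1 .
\]
During epoch $i$ we have $\|Q\|\le K(V_i+B+CD)$. The expected integral of $\|Q\|$ over that epoch is thus at most $a_3(1+\E V_i)$ for a constant $a_3$. Sum over $i\le2t$. The initial delay and the event that more than $2t$ epochs start before $t$ contribute only $O(1)$. This proves \eqref{stable} with $Z=2a_3(1+a_2/a_1)$, for every initial condition.

\paragraph{No-instances.}
Let $\delta\ge\delta^*/\Omega\ge16\zeta$. Good epochs report only flag $0$, so each of their phases raises $q_1$ by at least $\delta-\zeta-\epsilon_0\ge7\delta/8$.

Let $h_i$ be the value of $h$ at the start of epoch $i$. Lemma~\ref{cycle}(a) gives
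\[
\E h_{i+1}\le\E h_i-\tfrac12\Pr\{h_i>1\}+Cb .
\]
Hence the long-run average of $\Pr\{h_i>1\}$ is at most $2Cb$. Let $\Theta(t)$ be the time in $[0,t]$ spent outside good epochs. Epoch $i$ contributes at most $b+\E D\cdot\Pr\{h_i>1\}$ to its mean. Summing over $i\le2t$ as before and using \eqref{b},
\[
\limsup_{t\to\infty}\E\Theta(t)/t\le2(b+2CT2^{d+2}b)\le\zeta/C .
\]
Accurate phases last at most $2$, so $Q_1(t)\ge\frac{7\delta}{16}(t-\Theta(t))-C\Theta(t)-O(1)$. Therefore $\Gamma\ge7\delta/16-2\zeta\ge\delta/4$. \qed

\subsection{Proof of Theorem~\ref{easy}}
By Lemma~\ref{contract}, the dynamics preserve order and do not expand distances.

\paragraph{Concentration.}
Fix $k$, and let $\psi_t(s,x)$ be the mean of $Q_k(t)$ from mode $s$ and state $x$. We claim that
\begin{equation}\label{psi}
|\psi_t(s,x)-\psi_t(s',x')|\le\|x-x'\|+4L\tau .
\end{equation}
For $s=s'$, use the same mode signal. To compare mode $s$ with mode 1, run the first chain until it reaches mode~1, at a time $\sigma$. Then let it follow the second chain's path with delay $\sigma$. The first system moves by at most $L\sigma$ before $\sigma$, and the delay costs at most another $L\sigma$. If $\sigma>t$, the bound $2L\sigma$ is immediate. So changing $s$ to $1$ costs at most $2L\tau$, which proves \eqref{psi}.

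Now start empty with a stationary mode, and fix $t\ge1$. For $t'\le t$, consider the Doob martingale of $Q_k(t')$ that reveals the initial mode and then the path in steps of length at most $1$. It has at most $3t$ increments. By \eqref{psi}, each has size at most $2L+4L\tau$. Hence
\[
\operatorname{Var}Q_k(t')\le W:=48L^2(1+\tau)^2t .
\]

\paragraph{Growth rate.}
The state is stochastically increasing in time, because the empty state is minimal and the mode is stationary. Since $c_k$ is non-increasing in $n_k$, the quantity $\alpha_k-\E c_k(t')$ increases to a limit $\theta_k$.

Let $m(t')=\E Q_k(t')$. From $r_k\le c_k$ we get $\liminf m(t)/t\ge\theta_k^+$. From $r_k\ge c_k-L1_{\{q_k=0\}}$ and Chebyshev's inequality,
\[
\dot m\le\theta_k^++LW/m^2\qquad\text{almost everywhere on }[0,t]\text{ where }m>0 .
\]
Put $a=(LWt)^{1/3}$ and integrate from the last time at which $m\le a$. This gives
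\[
m(t)\le\theta_k^+t+2a\le\theta_k^+t+8L(1+\tau)^{2/3}t^{2/3}.
\]
Thus $\E\|Q(t)\|/t\to\Gamma=\sum_k\theta_k^+$, and the upper bound in \eqref{horizon} holds. By \eqref{psi}, the limit is the same for every initial condition.

Compare the system with a copy that is restarted empty at an intermediate time. Non-expansion shows that $\E\|x(t)\|$ is subadditive in $t$. So $\E\|x(t)\|\ge\Gamma t$, which gives the lower bound in \eqref{horizon}.

\paragraph{Simulation.}
By \eqref{horizon} and \eqref{psi}, it suffices to estimate $\E\|Q(t)\|/t$ for a polynomially large $t$, starting empty in mode~1. Sample the mode path, which has polynomially many switches with high probability. Divide time into steps of length at most $\Delta\le\min_kl_k/(v_k+w_k)$, also ending a step at each switch.

Within a step, freeze the densities in the flow formulas at their initial values. Each queue then empties at most once, so the step can be computed exactly, and the densities stay in range. For fixed queues, the flows are Lipschitz in the densities with a polynomial constant. The computed path therefore satisfies \eqref{dyn} up to a residual of $\Delta$ times a polynomial. The calculation in Lemma~\ref{contract} shows that its distance from the true path is at most the integral of this residual. Errors from rounding states and switching times likewise only add.

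An inverse-polynomial $\Delta$ and polynomially many digits thus suffice. Since $0\le\|Q(t)\|/t\le L$, Hoeffding's inequality shows that polynomially many runs give the required accuracy. Compare the estimate with $\epsilon/2$. \qed

\subsection{Proof of Corollary~\ref{cert}}
Apply Theorem~\ref{hard} with $P=0$ and $\Omega=2K^c$. A yes-instance gives $\alpha^*\ge\delta^*$. A no-instance gives $\alpha^*\le\delta^*/\Omega$, because demands above $1$ exceed every capacity of cell~1. A number in $[\alpha^*/K^c,\alpha^*]$ therefore exceeds $\delta^*/\Omega$ exactly for yes-instances. This proves (a).

In (b), $\Phi$ is a yes-instance exactly when some demand above $\delta^*/\Omega$ is accepted with some string. This places \op{Orbit} in PH. \qed

\subsection{Proof of Lemma~\ref{contract}}
A junction conserves vehicles among cell $k-1$, buffer $k$ and cell $k$. Raise one of these three coordinates.
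\begin{itemize}
\item Raising $n_{k-1}$ leaves $r_k$ fixed and does not decrease $f_{k-1}$.
\item Raising $q_k$ increases $r_k$ by some amount $a\ge0$, and decreases $f_{k-1}$ by an amount in $[0,a]$.
\item Raising $n_k$ does not increase $r_k$. At a monotone junction, it does not increase $f_{k-1}$ either.
\end{itemize}
In each case the junction's contributions to the rates of the other two coordinates do not decrease. The three changes sum to zero.

Almost everywhere, the derivative of $\|(x-x')^+\|$ is $\sum_j\chi_j(\dot x_j-\dot x'_j)$, where $\chi_j=1_{\{x_j>x_j'\}}$. Pass from $x'$ to $x$ one coordinate $i$ at a time, and let $\Delta_j$ be the resulting change in the junction's contribution to $\dot x_j$. Then
\[
\sum_j\chi_j\Delta_j=\sum_{j\ne i}(\chi_j-\chi_i)\Delta_j .
\]
If coordinate $i$ rises, then $\chi_i=1$ and $\Delta_j\ge0$ for $j\ne i$. If it falls, then $\chi_i=0$ and $\Delta_j\le0$ for $j\ne i$. In both cases the sum is non-positive. Junction~1 is treated in the same way. The exit contributes a non-positive amount because $f_K$ is non-decreasing in $n_K$. Exchanging $x$ and $x'$ and adding gives the statement for $\|x-x'\|$. \qed

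At a non-monotone junction, the step in $n_k$ contributes at most a constant times $\|x-x'\|$. Gr\"onwall's inequality therefore gives uniqueness of trajectories for all gains.

\subsection{Proof of Lemma~\ref{phase}}
Changing the duration to exactly $1$ changes each queue by at most $Cl$, so we analyze duration $1$. Registers that start at $2C$ or more stay positive throughout. The total storage is $\nu=3KCl$.

\paragraph{Ideal paths.}
For each pattern of empty queues that occurs, we give constant densities and flows with $f_k=f_{k-1}+r_k$ that solve \eqref{r}--\eqref{dyn} exactly. Each cell is either \emph{free}, with $4n_k=f_k\le C$, or \emph{dense}, with a prescribed $y_k\le C$.

In a free cell $y_k\ge2C$ and $\mu_k\ge C$, so neither restricts $r_k$. In a dense cell $4n_k>C$. Hence \eqref{f} holds provided that $f_k\le\min\{F_k,y_k\}$ for all $k$, and that every dense cell has $f_k=F_k$ or $y_{k+1}=f_{k+1}$. Let $\hat y_k(r)$ be the value of $y_k$ at which \eqref{meters} gives $\mu_k=r$. Unless stated otherwise, cell~1 is dense with $y_1=r_1=f_1=P$, so that $q_1$ grows at rate $\delta$.

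\begin{itemize}
\item \op{Fill}. For $k\ge2$ take $r_k=1-a_k$, $y_k=\hat y_k(r_k)$ and $f_k=F_k$. For $k\ne3$ we have $f_k\le P+k-2+r_k\le y_k$. Also $f_3\le P+2<y_3$.

\item \op{Drain} and \op{Exit}. For $k\ge2$ take $r_k=2$ if $q_k>0$ and $r_k=1$ otherwise. Cells $k\ge3$ are free. If $q_2>0$, cell~2 is dense with $y_2=f_2=F_2=P+2$. Otherwise it is free. In \op{Exit} with $q_2=0$, cell~1 is dense with $y_1=f_1=P+1$ if $q_1>0$, and free with $f_1=\alpha_1$ if $q_1=0$.

\item $\op{Push}_j$. Proceed as in \op{Drain}, but make cell $j$ dense with $f_j=P+2j-3$ and $y_j=\hat y_j(r_j)\ge f_j$. While the source is nonempty, $f_{j-1}=P+2j-4$ and $r_j=1$. Afterwards $f_{j-1}=P+2j-5$ and $r_j=2$.

\item \op{Pull}. All cells are dense with $y_k=f_k$. While the source $j$ is nonempty,
\[
f_k=P+2(k-1)\ \ (k\ge3),\quad r_k=2\ \ (k\ge4),\quad r_3=2-g,\quad r_2=2+g,\quad f_2=P+2+g .
\]
Afterwards $r_j=1$, and $f_k$ is larger by $1$ for $3\le k<j$. Then $r_3=2$, $r_2=3$ and $f_2=P+3$, and the other ramp flows are unchanged.
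\end{itemize}

The \emph{ideal path} starts from the actual queues and follows these solutions. Its densities jump when a queue empties, which happens at most $K$ times. The source is nonempty for time $z$. Integrating $\dot q_k=\alpha_k-r_k$ gives Table~\ref{phases} and \eqref{exit}.

\paragraph{Phases other than \op{Pull}.}
Only junction~3 can fail to be monotone. Put $y^\circ=P+5-2/g\in(P+3,P+4]$. For $y_3\le y^\circ$ we have $r_3=0$. For $y_3\ge y^\circ$ we have $y_3-r_3\ge P+3$, whether or not $q_3=0$. Since $F_2\le P+2$ in these phases,
\[
\min\{F_2,y_3-r_3\}=\min\{F_2,y_3\},
\]
so junction~3 is monotone. By Lemma~\ref{contract}, the distance to the ideal path can grow only at its jumps. The initial distance and each jump are at most $\nu$. The final distance is at most $(K+1)\nu\le3KC^2l$.

\paragraph{The phase \op{Pull}.}
Whenever $4n_2<P+4$, we have $r_2=C$ and $l\dot n_2\ge C-P-4\ge4$. So from time $t_0=Cl$ onward, $\min\{4n_2,F_2\}=P+4$. The ideal path also has this property.

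For $y_3\le P+5$ we have $y_3-r_3\le y^\circ\le P+4$, and for larger $y_3$ we have $r_3=2$. After $t_0$, the total inflow $J=f_2+r_3$ of cell~3 therefore satisfies
\[
J=\min\{y_3,P+6\},\qquad r_3=\Psi(J):=\min\{2,(2+g(J-P-5))^+\}.
\]
The map $\Psi$ is $2$-Lipschitz, and $J\mapsto J-\Psi(J)$ is $1$-Lipschitz.

Mark ideal quantities with a star. The distance between the two paths at $t_0$, plus the size of the single possible jump, is at most
\[
E_0=2\nu+2KCt_0\le3KC^2l .
\]
Consider the block made of cells $3,\dots,K$ and buffers $4,\dots,K$. Its internal junctions are monotone. Since $J$ is a non-increasing function of $n_3$, the inflow contributes $-|J-J^*|$ to the derivative of the block's distance. By Lemma~\ref{contract}, the block's final distance plus $\int_{t_0}^1|J-J^*|$ is at most $E_0$.

It follows that $q_3$ has error at most $2Ct_0+2E_0$, and that $\int_{t_0}^1|f_2-f_2^*|\le E_0$. The remaining block consists of cells and buffers 1 and 2. Its junctions are monotone, and its outflow contributes at most $|f_2-f_2^*|$. Its final distance is thus at most $2E_0$. After adding $Cl$, all these errors are at most $8KC^2l$. \qed

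\subsection{Proof of Lemma~\ref{cycle}}
Measure errors in the maximum norm on the registers. The ideal maps of \op{Fill}, \op{Drain} and \op{Exit} are $1$-Lipschitz. Those of \op{Push} and \op{Pull} are $3$-Lipschitz, and an instruction contains at most one of them. The $H$ preceding \op{Fill} phases raise all other registers to at least $H-H\epsilon_0\ge2C$, so Lemma~\ref{phase} applies.

From \emph{any} state, each instruction therefore has error at most $3\cdot4H\epsilon_0=\eta$. Its ideal map is $3$-Lipschitz and raises no register by more than $2$.

\paragraph{Part (a).}
Ideally, the instructions outside the wipes add at most $2G$ to a register, and wipes add nothing. Every register is wiped during the cycle. The errors total at most $I\eta\le1$. Hence
\[
q_k'\le\max\{q_k+2G-B,\ 2G\}+1=\max\{q_k-1,\ B-1\},
\]
which proves (a).

\paragraph{Ideal logic.}
Suppose that $q_2,q_3,q_j\le3$, and let $z=\min\{q_j,1\}$. Ideally, $\op{Read}(j)$ ends with
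\[
q_j=A(z):=\min\{1,(\tfrac12+g(z-\tfrac12))^+\},\qquad q_2=\gamma(1-z),\qquad q_3\le1 .
\]
The map $A$ equals $0$ on $[0,\gamma/4]$ and $1$ on $[1-\gamma/4,1]$. It multiplies the distance from $1/2$ by $g$ until $0$ or $1$ is reached.

Suppose also that $q_i$ and $q_j$ are within $\gamma/8$ of bits $\xi_i$ and $\xi_j$. In $\op{Imply}(j,i)$, the first \op{Read} sets $q_j=\xi_j$. Just before the $\rho$ copies of $\op{Read}(i)$, register $i$ is within $\gamma/4$ of
\[
\xi_i+\gamma(1-\xi_j)+\tfrac{1-\gamma}2 .
\]
It is thus at most $\frac12-\frac\gamma4$ if $(\xi_i,\xi_j)=(0,1)$, and lies in $[\frac12+\frac\gamma4,3]$ otherwise. Since $g^\rho\gamma/4\ge1/2$, the subroutine ends with exactly
\[
q_i=\xi_i\vee\neg\xi_j,\qquad q_j=\xi_j .
\]
The scratch registers end at most $1$, and all other registers are unchanged.

Similarly, let $q_{j^*}$ be within $\gamma/8$ of a bit $\xi_{j^*}$. Then \op{Report} ideally sets $q_{j^*}=\xi_{j^*}$ and enters \op{Exit} with $q_2=1-\gamma\xi_{j^*}$.

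\paragraph{Part (b).}
In a reset cycle with $h\le1$, all registers start at most $B$. After step~1 they are at most $(B+1)\eta\le\zeta$, so they encode $0$.

By the Lipschitz bound, each \op{Imply} or \op{Report} stays within $3^R\eta$ of its ideal run from its actual input. The errors introduced in one cycle thus total at most $\zeta$ per register. By induction along the program, between subroutines every state or gate register is within $2\zeta\le\gamma/8$ of its intended bit, and the scratch registers are at most $3$. So the ideal logic above applies at every step.

Step~2 sets each gate register to $0\vee\neg\xi_j\vee\neg\xi_{j'}$, the NAND of its inputs. Steps 3 and 4 write $\Phi(\xi)$ into the state registers. Step~5 gives the stated value of $1-z$ and erases the other registers. Every register is ideally set to an exact value during the cycle, so its final error is at most $\zeta$. The registers therefore encode $\Phi(\xi)$. \qed

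\end{document}
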